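# Stable Matching with Distributional Predictions: Subquadratic Communication without a Promise

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a stable matching between $n$ residents and $n$ hospitals takes $\Omega(n^2)$ bits of communication in the worst case. McCauley, Moseley, Niaparast and Singh showed that predicted match ranks avoid this cost, provided that a stable matching is promised to lie near the prediction. We remove the promise by using a *distributional* prediction: an arbitrary distribution $Q$ under which the agents are independent. The instance comes from an unknown distribution $D$, and the prediction error is $\eta=\mathrm{KL}(D\|Q)$.

We give a zero-error protocol that deletes at most $k$ agents and finds a stable matching of the others, using $\tilde O\big(n^{3/2}\sqrt{(n+\eta)/k}\big)$ bits in expectation. When $k$ is a small constant fraction of $n$, this is optimal up to logarithmic factors for every $\eta\le n^2$. If each agent is absent independently with probability $\varepsilon$, we find an exactly stable matching, with no deletions, using $\tilde O\big(n^2(1+\eta/n)^{1/4}/(\varepsilon n)^{1/8}\big)$ bits. Thus every known market with independent preferences can be cleared exactly with truly subquadratic communication once $n^{\Omega(1)}$ random agents are absent.

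## 1 Introduction

Large clearinghouses produce stable matchings although each participant reports only a small part of its preferences. Worst-case theory does not explain this. Any protocol for stable matching needs $\Omega(n^2)$ bits, whatever questions it asks [Segal 2007; Gonczarowski et al. 2019].

A natural explanation is that participants know roughly what the market looks like. McCauley et al. [2026] formalize this by giving each hospital a predicted rank of its match. If a stable matching survives when the lists are cut to windows around these ranks, deferred acceptance (DA) finds one in time proportional to the total window length. They also prove that checking this promise takes quadratic time, even for almost perfect predictions.

The promise is a statement about the outcome of the whole market. It can fail even when the distribution of each agent's list is known exactly, because one agent's random choice can start a rejection chain that moves everyone. This leaves two questions.

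1. **Sufficiency:** Is knowledge of each agent's preference distribution enough to break the quadratic barrier, with no assumption on the form of these distributions?
2. **Degradation:** How does the cost grow when this knowledge is wrong, or when the agents are correlated?

### 1.1 Our Model: Distributional Predictions

A coordinator asks the agents yes/no questions about their own lists. It holds a **prediction** $Q$, a distribution over instances under which different agents' lists are independent. Each agent may have its own distribution, with arbitrary dependence inside its list. Mallows models, tiered markets and random utility models with public scores are special cases.

The instance is drawn from an arbitrary distribution $D$ that the coordinator does not know. The **prediction error** is $\eta=\mathrm{KL}(D\|Q)$. It accounts both for wrong marginals and for correlation between agents. The output must be correct on every instance, and only the expected number of questions may depend on $\eta$.

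A **$k$-near-stable solution** is a set $Z$ of at most $k$ agents, together with a stable matching of the market without $Z$.

### 1.2 Our Contributions

**Cutoff scaling.** Theorem 4.6 finds a $k$-near-stable solution with
$$\tilde O\Big(n^{3/2}\sqrt{(n+\eta)/k}\Big)$$
questions. For $\eta=O(n)$ this is $\tilde O(n^2/\sqrt k)$, which is truly subquadratic for every $k=n^{\Omega(1)}$.

The protocol creates the concentration of match ranks that window algorithms assume. It perturbs the market slightly and imagines two independent instances consistent with the answers so far. Their market-clearing cutoffs can be far apart only if some unexamined pairs are likely to matter, and such pairs can be examined cheaply. After $O(\log n)$ rescalings, the coordinator knows cutoffs that nearly clear the true market.

**Exact stability with random absences.** Suppose each agent is absent independently with probability $\varepsilon\le1/2$. Theorem 5.4 finds an exactly stable matching of the agents who are present with
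$$\tilde O\Big(n^2\,(1+\eta/n)^{1/4}\,(\varepsilon n)^{-1/8}\Big)$$
questions. For constant $\varepsilon$ and $\eta=O(n)$, this is $\tilde O(n^{15/8})$. To our knowledge, it is the first subquadratic bound for exact stability that places no restriction on the agents' distributions.

**A matching lower bound.** Theorem 6.1 shows that $\Omega(\min\{n\sqrt{n+\eta},\,n^2\})$ questions are needed for every $k\le n/10$. Hence, for $k=\gamma n$ with fixed $\gamma\le 1/10$ and for $\eta\le n^2$, the complexity is $\tilde\Theta(n\sqrt{n+\eta})$. The same lower bound holds for exact stability with random absences, so absences alone do not break the barrier.

**Limitations.** We bound communication, not the coordinator's computation. We do not settle exact stability with neither deletions nor absences: at $k=1$ our bound is quadratic.

### 1.3 Related Work

**Stable matchings.** DA [Gale and Shapley 1962] makes $O(n\log n)$ expected proposals under uniform preferences [Wilson 1972]. Quadratic worst-case bounds are due to Ng and Hirschberg [1990], Segal [2007] and Gonczarowski et al. [2019].

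The closest earlier result is by Ashlagi, Braverman, Kanoria and Shi [2020]. They find a stable matching, with high probability, using about $\sqrt n$ bits per agent, and they prove a matching lower bound. Workers' preferences are unrestricted in their model, but firms' utilities must be additively separable into public scores and well-behaved private noise. Their theorem needs no deletions or absences, while ours needs no utility model. Our tests use their idea that an agent should speak when its interest in a partner is unexpected.

Agarwal and Cole [2023] and Hoffman, Levy and Mossel [2023] study other specific distributions. Distributed algorithms [Ostrovsky and Rosenbaum 2015; Chang and Chatterjee 2026] achieve the weaker goal of having few blocking pairs. Exact stability in a slightly modified market appears in the near-feasible matchings of Nguyen and Vohra [2018].

**Predictions and communication.** Dinitz et al. [2024] use distributional predictions for binary search. Set disjointness on $N$ elements costs $\tilde O(\sqrt N)$ bits under product distributions [Babai, Frankl and Simon 1986], and $\Theta(\sqrt{N(\eta+1)})$ bits under mutual information $\eta$ [Bottesch, Gavinsky and Klauck 2015]. These protocols can check a given matching, but they do not find one.

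**Tools.** We use fractional stable allocations [Baïou and Balinski 2002], cutoffs [Azevedo and Leshno 2016], and the nonexpansiveness of stable matching [Feder 1995]. Lemma 4.3 is the standard resolvent estimate for accretive maps [Crandall and Liggett 1971]. Querying whatever is likely to be in a certificate goes back to Impagliazzo and Rudich [1989]. Section 5 builds on the rejection-chain arguments of Blum, Roth and Rothblum [1997] and Kojima and Pathak [2009]. Section 6 follows the method of Bar-Yossef et al. [2004].

## 2 Preliminaries

Let $R$ be the $n$ residents, $H$ the $n$ hospitals, and $A=R\sqcup H$. An *edge* is a pair $e=(r,h)$. In an instance $I$, each agent $a$ gives each of its edges a value $\operatorname{rank}_a(e)\in[n]\cup\{\infty\}$, and its finite values are distinct. Smaller ranks are better, $\infty$ means unacceptable, and being unmatched has rank $n+1$.

A matching uses only mutually acceptable edges. It is *stable* if no edge is strictly preferred by both of its ends to what they have. We write $I-Z$ for $I$ without the agents in $Z$, with all ranks unchanged. We also write $Z_R=Z\cap R$ and $Z_H=Z\cap H$.

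A *cutoff vector* is some $t\in\{0,\dots,n\}^A$. Pruning each list to its first $t_a$ ranks leaves the edges
$$G_I(t)=\{e:\ \operatorname{rank}_a(e)\le t_a\text{ at both ends }a\text{ of }e\}.$$

Each question goes to one *party*. In the **agent model**, every agent is a party. In the **two-party model**, each side of the market is a party. A prediction is any distribution under which the parties are independent, and our upper bounds hold in both models.

The *cost* of a protocol is its number of yes/no questions. Asking for all lists costs $O(n^2\log n)$. A protocol is *zero-error* if its output is valid on every instance, for every outcome of its coins. We write $\|\cdot\|$ for the $\ell_1$ norm, and $\tilde O$ hides powers of $\log n$.

Let $b_r(I)$ be the best rank that resident $r$ obtains in any stable matching of $I$. Resident-proposing DA attains all of these ranks simultaneously. We use two standard results.

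**Theorem 2.1** (see Roth and Sotomayor [1990, Section 2.5]). *Deleting other residents never increases $b_r$, and deleting hospitals never decreases it.*

**Theorem 2.2** (Donsker–Varadhan inequality). *For every bounded random variable $X$, we have $\mathbb E_D X\le \mathrm{KL}(D\|Q)+\ln\mathbb E_Q\exp(X)$.*

## 3 Testing Predicted Prefixes

This section shows how to examine the edges that are likely to survive a pruning, even when the cutoffs depend on the unknown instance.

For now, the coordinator knows $D$ and a bound $\eta\ge\mathrm{KL}(D\|Q)$. Section 4.3 removes this assumption. Probabilities are under $D$ unless stated otherwise. There are two parameters: a number $\delta\in(0,1)$, and a power of two $\theta_0\in[1/(2\sqrt n),1]$. Let $\Lambda=1+\log_2(1/\theta_0)=O(\log n)$.

### 3.1 Tests

Each agent $a$ gives each of its edges the *score* $\min\{\operatorname{rank}_a(e),n+1\}+U_{a,e}$, where the offsets $U_{a,e}$ are independent and uniform in $[0,1)$. We treat the offsets as part of the private input. This does not change the KL divergence.

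Each edge is either *revealed*, meaning that both of its ranks are public, or *hidden*. A hidden edge has public lower bounds $\ell_a(e)\le\operatorname{rank}_a(e)$ at both ends. Initially every edge is hidden and every lower bound is $1$.

A **round** tests a set of hidden edges. If an edge has been tested $j$ times before, its test has *strength* $\theta=2^j\theta_0$. The round has three steps.

1. Each party goes through its tested edges in a fixed public order. For the end $a$ of edge $e$, it computes a threshold $z_a\in[1,n+2]$ such that the score is below $z_a$ with probability exactly $\theta$. This probability is taken under $Q$, conditioned on all earlier answers of that party. If $\theta=1$, it takes $z_a=n+2$. The answer is *positive* if the score is below $z_a$.
2. Each party sends the list of its positive answers. From this list the coordinator can recompute the thresholds.
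3. If an edge has a positive end, both ranks are reported and the edge becomes revealed. Otherwise we set $\ell_a(e)=\lfloor z_a\rfloor$ at both ends.

The thresholds exist because scores have no atoms. If the conditioning event has $Q$-probability zero, the party takes $z_a=n+2$. If a round ends with a transcript of $D$-probability zero, the coordinator asks for all lists and runs DA. Neither exception occurs under $D$.

A negative answer implies $\operatorname{rank}_a(e)\ge\lfloor z_a\rfloor$, so the lower bounds are valid on every instance. Each edge is tested at most $\Lambda$ times. A round costs $O(n)$, plus $O(\log n)$ for each positive answer.

A cutoff vector $t$ *covers* a test if $t_a\ge\lfloor z_a\rfloor$ at both ends. Over the whole execution, define:

- $W(t)$, the sum of $\theta^2$ over the tests that $t$ covers;
- $\Theta$, the total strength of all tests;
- $P$, the number of positive answers.

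**Lemma 3.1.** *We have $\mathbb EP=O(\mathbb E\Theta+\eta)$. Moreover, for every cutoff vector $t$, which may depend on the instance and the execution,*
$$\mathbb E\,W(t)\le 2\eta+4n\ln(n+1)+2\,\mathbb E|G_I(t)|.$$

*Proof.* First draw the instance from $Q$. Order the tests by round, and within a round by edge. The inputs consistent with all answers before a given test form a product set, with one factor for each party. The two ends of an edge belong to different parties. So, given the past, the strength and thresholds of the test are determined, and its two answers are independent and positive with probability $\theta$ each.

Each test therefore multiplies $2^P\exp(-2\Theta)$ by a factor whose conditional mean is $(1+\theta)^2\exp(-2\theta)\le1$. Theorem 2.2 gives $\mathbb E_D[P\ln2-2\Theta]\le\eta$, which is the first claim.

Next fix $t$, and let $N(t)$ count the covered tests that are positive at both ends. Each covered test multiplies $\exp(W(t)/2)\,2^{-N(t)}$ by a factor whose conditional mean is $\exp(\theta^2/2)(1-\theta^2/2)\le1$. Let
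$$X=\max_t\big(W(t)/2-N(t)\ln2\big).$$
Summing over the $(n+1)^{2n}$ cutoff vectors gives $\mathbb E_Q\exp(X)\le(n+1)^{2n}$. By Theorem 2.2, $\mathbb E_DX\le\eta+2n\ln(n+1)$.

A test counted by $N(t)$ reveals an edge of $G_I(t)$, and no edge is revealed twice. Hence $W(t)\le2X+2|G_I(t)|$ for all $t$ simultaneously. ∎

### 3.2 Two Procedures

A *target* is a rule that assigns a cutoff vector $t$ to each instance. The coordinator knows the rule but need not know its value. Given the current transcript $\Pi$, define for each hidden edge $e=(r,h)$
$$p_e=\Pr[t_r\ge\ell_r(e)\text{ and }t_h\ge\ell_h(e)\mid\Pi],\qquad g_e=\Pr[e\in G_I(t)\mid\Pi].$$

**Explore$(t)$.** Let $T$ be the set of hidden edges with $p_e\ge\delta$. If $\sum_{e\in T}g_e\le\delta n$, stop. Otherwise test $T$, update the probabilities, and repeat.

**Reveal$(t)$.** Here $t$ is a publicly known vector. Test all hidden edges with $\ell_a(e)\le t_a$ at both ends, and repeat until there are none.

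Reveal takes at most $\Lambda$ rounds, and afterwards every edge of $G_I(t)$ is revealed. Explore has the following guarantee, obtained by summing separately over $T$ and its complement.

**Observation 3.2.** *When Explore$(t)$ stops,*
$$\sum_{e\text{ hidden}}g_ep_e\le\delta\big(n+\mathbb E[\,|G_I(t)|\mid\Pi]\big).$$

**Lemma 3.3.** *Consider $K$ successive calls to these procedures. Each target may depend on the transcript before its call, and satisfies $\mathbb E|G_I(t)|\le4n$. The expected total cost is*
$$O\Big(\log n\cdot\Big(\theta_0n^2+\frac{K(\eta+n\log n)}{\delta\theta_0}\Big)\Big).$$

*Proof.* The first tests of all edges have total strength at most $\theta_0n^2$. Every other test has some strength $2\theta$, and has a *predecessor*: the previous test of the same edge, which had strength $\theta$. The predecessor set the current lower bounds of the edge.

Consider such a repeated test in a call with target $t$. Given the transcript at that moment, $t$ covers the predecessor with probability $p_e\ge\delta$. In Reveal, this probability is $1$. Distinct tests have distinct predecessors, so
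$$\delta\cdot\mathbb E\sum_{\text{repeated tests in the call}}\theta^2\ \le\ \mathbb E\,W(t)=O(\eta+n\log n)$$
by Lemma 3.1. Since $2\theta\le2\theta^2/\theta_0$, it follows that
$$\mathbb E\Theta=O\Big(\theta_0n^2+\frac{K(\eta+n\log n)}{\delta\theta_0}\Big).$$
By Lemma 3.1, the same bound holds for $\mathbb EP$.

It remains to count rounds. Each round of Explore tests more than $\delta n$ edges of $G_I(t)$ in conditional expectation, and each edge is tested at most $\Lambda$ times. A call therefore has at most $4\Lambda/\delta$ rounds in expectation. The resulting overhead of $O(Kn\Lambda/\delta)$ is within the stated bound. ∎

## 4 Cutoff-Scaling Algorithm

We now choose a sequence of targets that leads to publicly known cutoffs which nearly clear the market.

### 4.1 Fractional Cutoffs

Let $\tau\in\mathbb R^A$. Agent $a$ offers the fraction
$$y_a(e,\tau)=\min\{1,\max\{0,\tau_a-\operatorname{rank}_a(e)+1\}\}$$
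of edge $e$. This fraction is $0$ if the rank is $\infty$. Define
$$x^I_e(\tau)=\min\{y_r(e,\tau),y_h(e,\tau)\},\qquad F^I_a(\tau)=\sum_{e\ni a}x^I_e(\tau)+(\tau_a-n)^+-1.$$
The term $(\tau_a-n)^+$ represents staying unmatched. We call $\|F^I(\tau)\|$ the *imbalance* of $\tau$.

Let $\operatorname{cut}(\tau)_a=\min\{n,\max\{0,\lceil\tau_a\rceil\}\}$. Then $x^I_e(\tau)>0$ exactly when $e\in G_I(\operatorname{cut}(\tau))$.

**Observation 4.1.** *For every instance $I$:*

*(a) some $\tau^*$ with $\|\tau^*\|\le2n(n+1)$ has imbalance zero;*

*(b) $\|F^I(\tau)-F^I(\tau')\|\le2\|\tau-\tau'\|$;*

*(c) $|G_I(\operatorname{cut}(\tau))|\le3n+\|F^I(\tau)\|$.*

*Proof.* For (a), let $\tau^*_a$ be the rank that $a$ obtains in a stable matching. Then $x_e^I(\tau^*)$ is $1$ on matched edges and $0$ on all others.

For (b), moving $\tau_a$ by $\Delta$ changes the offers of $a$ and the term $(\tau_a-n)^+$ by at most $|\Delta|$ in total. Each $x_e^I$ appears in two coordinates of $F^I$.

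For (c), summing over residents gives $\sum_ex_e^I(\tau)\le n+\|F^I(\tau)\|$. Each agent offers at most one edge fractionally, so at most $2n$ edges have $0<x^I_e(\tau)<1$. ∎

Small imbalance is all that we need.

**Lemma 4.2.** *Given $c\in\mathbb R^A$ and the edges of $G_I(\operatorname{cut}(c))$ with their ranks, one can compute a set $Z$ with $|Z|\le3\|F^I(c)\|$ and a stable matching of $I-Z$.*

*Proof.* Take variables $x_e$ for edges and $o_a$ for agents, and write $d_a=o_a+\sum_{e\ni a}x_e$. Consider the point with $x_e=x_e^I(c)$ and $o_a=(c_a-n)^+$. Constrain each $x_e$, $o_a$ and $d_a$ to lie between the floor and the ceiling of its value at this point.

The constraint matrix is totally unimodular, because the graph is bipartite. The function $\sum_a|d_a-1|$ is affine on the resulting polytope. So there is an integral point with $\sum_a|d_a-1|\le\|F^I(c)\|$. *Select* the edges with $x_e=1$ at this point.

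Let $Z$ contain each agent with $d_a\ne1$, together with its neighbors along selected edges. Such an agent contributes at most $1+d_a\le3|d_a-1|$ members, which gives the bound on $|Z|$. The selected edges outside $Z$ form a matching $\mu$. An agent outside $Z$ that $\mu$ leaves unmatched has $o_a=1$, and hence $c_a>n$.

Suppose an agent $a\notin Z$ strictly prefers an edge $e$ to what it has in $\mu$. If $a$ is matched along $e'$, then $c_a>\operatorname{rank}_a(e')-1\ge\operatorname{rank}_a(e)$. If $a$ is unmatched, then $c_a>n\ge\operatorname{rank}_a(e)$. In both cases $y_a(e,c)=1$. A blocking edge of $I-Z$ would therefore have $x_e^I(c)=1$ and would have been selected, a contradiction. ∎

### 4.2 Anchored Cutoffs

We use one comparison inequality repeatedly. Take instances $I,I'$ and vectors $\tau,\tau'$. Let $s_a=1$ if $\tau_a\ge\tau'_a$, and $s_a=-1$ otherwise. Since $(\tau_a-n)^+$ is nondecreasing,
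$$\sum_as_a\big(F_a^I(\tau)-F_a^{I'}(\tau')\big)\ \ge\sum_{e=(r,h)}(s_r+s_h)\big(x_e^I(\tau)-x_e^{I'}(\tau')\big).\tag{1}$$
If $e$ has the same two ranks in $I$ and $I'$, its term on the right is nonnegative. Indeed, either $s_r+s_h=0$, or both cutoffs move in the same direction and $x_e$ is monotone in them.

Exact market-clearing cutoffs can be very sensitive to the instance, so we pull them toward a public vector $c$. For $\lambda>0$, the **anchored cutoffs** $J(I,\lambda,c)$ are the solution $\tau$ of
$$F^I(\tau)+\lambda(\tau-c)=0.\tag{2}$$

**Lemma 4.3.** *Equation (2) has a unique solution $\tau$. For every $\tau'$,*
$$\|F^I(\tau)\|\le\|F^I(\tau')\|+2\lambda\|\tau'-c\|.$$

*Proof.* Rewrite (2) as
$$(\tau_a-n)^++\lambda\tau_a=1+\lambda c_a-\sum_{e\ni a}x_e^I(\tau).$$
The left side is an increasing homeomorphism of $\mathbb R$, and the right side is bounded and continuous in $\tau$. Brouwer's theorem gives a solution.

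Apply (1) with $I'=I$, where its right side is nonnegative. Together with (2), this gives
$$\lambda\|\tau-\tau'\|\le\|F^I(\tau')+\lambda(\tau'-c)\|.$$
Uniqueness follows. So does the inequality, since $\|F^I(\tau)\|=\lambda\|\tau-c\|\le\lambda\|\tau-\tau'\|+\lambda\|\tau'-c\|$. ∎

The next lemma is the key step. Once Explore stops, the anchored cutoffs are concentrated, whatever the distribution.

**Lemma 4.4.** *Let $\lambda$ and $c$ be public, and let $\tau=J(I,\lambda,c)$ and $t=\operatorname{cut}(\tau)$. Run Explore$(t)$, let $\Pi$ be the resulting transcript, and set $c^+=\mathbb E[\tau\mid\Pi]$. Then*
$$\lambda\,\mathbb E\big[\|\tau-c^+\|\mid\Pi\big]\le4\delta\big(n+\mathbb E[\,|G_I(t)|\mid\Pi]\big).$$

*Proof.* Condition on $\Pi$. Let $I'$ be an independent copy of $I$ under this conditioning, with corresponding vectors $\tau'$ and $t'$. Subtracting the two copies of (2) and using (1) gives
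$$\lambda\|\tau-\tau'\|\le\sum_{e=(r,h)}(s_r+s_h)\big(x_e^{I'}(\tau')-x_e^I(\tau)\big).$$
Revealed edges have the same ranks in both instances, so their terms are at most $0$.

The term of a hidden edge $e$ is at most $2$, and it can be positive in only two ways. In the first, $s_r=s_h=1$ and $e\in G_{I'}(t')$. Then at both ends,
$$t_a\ge t'_a\ge\operatorname{rank}^{I'}_a(e)\ge\ell_a(e).$$
So $e\in G_{I'}(t')$, and $t$ meets both lower bounds of $e$. The first of these events depends only on $I'$ and the second only on $I$. They occur together with probability $g_ep_e$. The second way, with $s_r=s_h=-1$, is symmetric.

Hence $\lambda\,\mathbb E\|\tau-\tau'\|\le4\sum_{e\text{ hidden}}g_ep_e$. Jensen's inequality gives $\mathbb E\|\tau-c^+\|\le\mathbb E\|\tau-\tau'\|$, and Observation 3.2 completes the proof. ∎

A weak anchor gives small imbalance but little concentration. A strong anchor gives concentration, but it must be placed well. We obtain both by starting with a weak anchor, and repeatedly moving it to the current estimate and doubling its strength.

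Fix $1\le k\le n$, and set
$$m=\lceil\log_2(48n(n+1))\rceil,\qquad\lambda_j=2^{j-m},\qquad\delta=\frac{k}{960(m+1)n}.$$
One **run** of the cutoff-scaling algorithm is as follows.

1. Set $c^0=0$.
2. For $j=0,\dots,m$, let $\tau^j=J(I,\lambda_j,c^j)$. Call Explore$(\operatorname{cut}(\tau^j))$, and then set $c^{j+1}=\mathbb E[\tau^j\mid\Pi]$.
3. Call Reveal$(\operatorname{cut}(c^{m+1}))$, and apply Lemma 4.2 to $c^{m+1}$.

The coordinator never learns $\tau^j$. It uses only the rule $I\mapsto J(I,\lambda_j,c^j)$.

**Lemma 4.5.** *Condition on any transcript at the start of a run. Every target in the run satisfies $\mathbb E|G_I(t)|\le4n$, and the run deletes at most $k$ agents with probability at least $1/2$.*

*Proof.* Let $f_j=\mathbb E\|F^I(\tau^j)\|$. We prove by induction that $f_j\le1/12+80j\delta n$. This bound is at most $k/6\le n$.

Lemma 4.3 with $\tau'=\tau^*$ gives $f_0\le4n(n+1)\lambda_0\le1/12$. Suppose the bound holds for $j$. By Observation 4.1(c), the $j$th target has $\mathbb E|G_I(t)|\le4n$. Lemma 4.4 then gives
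$$\lambda_j\,\mathbb E\|\tau^j-c^{j+1}\|\le20\delta n.$$
For $j<m$, Lemma 4.3 with $\tau'=\tau^j$ gives
$$f_{j+1}\le f_j+2\lambda_{j+1}\mathbb E\|\tau^j-c^{j+1}\|\le f_j+80\delta n,$$
which completes the induction.

Finally, $\lambda_m=1$, so Observation 4.1(b) gives
$$\mathbb E\|F^I(c^{m+1})\|\le f_m+40\delta n\le\tfrac1{12}+\tfrac k{12}\le\tfrac k6.$$
By Observation 4.1(c), the target of Reveal also has $\mathbb E|G_I(t)|\le4n$. Lemma 4.2 and Markov's inequality bound the probability of more than $k$ deletions by $1/2$. ∎

### 4.3 Number of Questions

**Theorem 4.6.** *For every prediction $Q$ and every $1\le k\le n$, there is a randomized zero-error protocol that finds a $k$-near-stable solution. For every distribution $D$, with $\eta=\mathrm{KL}(D\|Q)$, its expected cost under $D$ is*
$$\tilde O\Big(\min\Big\{n^2,\ n^{3/2}\sqrt{(n+\eta)/k}\Big\}\Big).$$

*Proof.* First suppose that $D$ and an upper bound $\eta$ are known. If $n+\eta>nk$, ask for all lists. Otherwise, let $\theta_0$ be the largest power of two that is at most $\sqrt{(n+\eta)/(nk)}$.

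Perform $\lceil\log_2n\rceil$ runs, keeping the state of the edges from one run to the next. Output a solution with at most $k$ deletions if some run finds one, and otherwise ask for all lists. By Lemma 4.5, this last step has probability at most $1/n$.

There are $O(\log^2n)$ calls in total. By Lemma 3.3, the expected cost is
$$\tilde O\Big(\theta_0n^2+\frac{n(n+\eta)}{k\theta_0}\Big)=\tilde O\Big(n^{3/2}\sqrt{(n+\eta)/k}\Big).$$
The output is valid on every instance, because Reveal and Lemma 4.2 rely only on reported ranks and valid lower bounds. Fixing the offsets $U_{a,e}$ by averaging gives a deterministic zero-error protocol with the same bound.

We now remove the knowledge of $D$. For fixed $\eta$, the set $\{D:\mathrm{KL}(D\|Q)\le\eta\}$ is convex and compact. There are finitely many deterministic protocols that never ask a question whose answer is already determined. Expected cost is bilinear in $D$ and in a distribution over such protocols. By the minimax theorem, a single distribution over zero-error protocols meets the bound for every $D$ in the set.

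To remove the knowledge of $\eta$, take these protocols for $\eta=n,2n,4n,\dots$, up to the first value exceeding $n^2$. Add the protocol that asks for all lists. Run them all in turn, one question at a time, and stop when one of them finishes. This multiplies the cost by $O(\log n)$. ∎

**Discussion.** Suppose $D$ is known. In the two-party model, we may take $Q$ to be the product of its two marginals. Then $\eta$ is the mutual information between the residents' lists and the hospitals' lists. In particular, correlation within a side is free in that model.

## 5 Exact Stability with Random Absences

Now each agent is absent independently with probability $\varepsilon\in(0,1/2]$, independently of the preferences. The goal is a stable matching of all agents who are present. We compute a near-stable solution and put the deleted agents back by resuming DA. The difficulty is that the deleted set depends on the instance and on the absences, so we must bound the work for all small sets at once.

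### 5.1 Resuming DA

In resident-proposing DA, each resident has a pointer into his list. He is *free* if he is unmatched and has not exhausted the list. DA maintains one invariant: every hospital that a resident has passed either finds him unacceptable or holds someone it prefers. When no resident is free, this invariant implies stability.

A stable matching satisfies the invariant if each pointer is at the resident's partner, or at the end of the list if he has none. The invariant survives each of the following steps:

- making a proposal;
- adding a resident with his pointer at the top of his list;
- removing a free resident;
- removing a hospital and freeing its resident.

We can therefore resume DA after any of these changes. Each proposal costs $O(\log n)$ questions, and we count reaching the end of a list as one proposal.

**Lemma 5.1.** *Let $Y$ be a set of residents, and let $\nu$ be a stable matching of $I-Y$. Adding $Y$ and resuming DA from $\nu$ takes at most*
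$$(n+1)|Y|+\sum_{r\notin Y}\big(b_r(I)-b_r(I-Y)\big)$$
*proposals.*

*Proof.* Let $\mu$ be the resident-optimal stable matching of $I$. Let $S$ be the set of residents outside $Y$ who strictly prefer $\mu$ to $\nu$.

If $r\in S$, stability of $\nu$ implies that $h=\mu(r)$ has a partner $\nu(h)$ whom it prefers to $r$. Stability of $\mu$ then implies $\nu(h)\in S$. Thus $r\mapsto\nu(\mu(r))$ permutes $S$, and $\mu(S)=\nu(S)$. Let $\omega$ be the matching that agrees with $\nu$ on $S$ and with $\mu$ on all other residents. It gives each resident outside $Y$ the worse of his two outcomes.

It also gives each hospital the better of its two outcomes. We have just shown this for hospitals in $\mu(S)$. Any hospital $h$ that strictly prefers $\nu$ has $\nu(h)\in S$, by stability of $\mu$, and so lies in $\mu(S)$. An edge that blocks $\omega$ would therefore block $\mu$ or $\nu$. So $\omega$ is stable in $I$.

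Each pointer starts at or before $\omega(r)$, and no resident $r$ is ever rejected by $\omega(r)$. To see this, consider the first such rejection, by a hospital $h$ in favor of $r'$. The pointer of $r'$ is at $h$ and has not passed $\omega(r')$, so $(r',h)$ blocks $\omega$, a contradiction.

A resident $r\notin Y$ starts at rank at least $b_r(I-Y)$. He moves only if he starts at a rank better than $b_r(I)$, and then he stops by that rank. The terms of the sum are nonnegative by Theorem 2.1, and each resident in $Y$ makes at most $n+1$ proposals. ∎

### 5.2 Number of Proposals

Removing a few random residents helps almost every remaining resident at least as much as any small change to the market can.

**Lemma 5.2.** *Fix a market $I$ with at most $n$ agents per side. Let $B$ contain each resident independently with probability $p$. Let $\Delta$ be the maximum, over sets $Z$ of at most $k$ agents, of the number of residents $r\notin B\cup Z$ with*
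$$b_r(I-B-Z_H)>b_r(I-Z_R).$$
*Then $\mathbb E\Delta=O(k\log n/p)$.*

*Proof.* Fix $Z$, and start from the resident-optimal stable matching of $I-Z_R$. Remove $Z_H$ and add $Z_R$. At most $k$ residents are now free. Resume DA with one change. The first time a resident is free, *inspect* him, and remove him if he belongs to $B$.

The number of free residents never increases, and each removal decreases it. So at most $k$ inspections find a member of $B$. Each inspection does so independently with probability $p$. The probability of more than $s$ inspections is therefore at most
$$\Pr[\mathrm{Bin}(s,p)\le k]\le2^k(1-p/2)^s\le2^k\exp(-ps/2).$$

The process ends with a stable matching of $I-B_0-Z_H$ for some $B_0\subseteq B$. A resident $r\notin B$ who was never inspected still has rank $b_r(I-Z_R)$. By Theorem 2.1,
$$b_r(I-B-Z_H)\le b_r(I-B_0-Z_H)\le b_r(I-Z_R).$$
So only inspected residents are counted.

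A union bound over the at most $(2n+1)^k$ sets $Z$ gives $\Pr[\Delta>s]\le(4n+2)^k\exp(-ps/2)$. Summing over $s$ proves the lemma. ∎

Let $\sigma=\sqrt{\varepsilon n}$.

**Lemma 5.3.** *Fix any preferences, and let $I_1$ be the random market of present agents. Suppose $\sigma\ge2$ and $1\le k\le\sigma$. Let $\Gamma$ be the maximum, over all $k$-near-stable solutions $(Z,\nu)$ of $I_1$, of the number of proposals made when we add $Z_R$ and resume DA from $\nu$. Then*
$$\mathbb E\Gamma=O\big(n^2\log n\sqrt{k/\sigma}\big).$$

*Proof.* Condition on the set of present hospitals. Put $p=\sqrt{k\sigma}/n$. Then $p\le\sigma/n\le\varepsilon/2$.

We couple three markets $I_0\supseteq I_1\supseteq I_2$ with these hospitals. Each resident belongs to $I_0$ with probability $q_0=(1-\varepsilon)/(1-p)\le1$. We obtain $I_1$ from $I_0$, and $I_2$ from $I_1$, by removing each resident with probability $p$. Then $I_1$ has the right distribution. Let $\Delta_0$ and $\Delta_1$ be the variables of Lemma 5.2 for the two removal steps.

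Take any solution $(Z,\nu)$. By Lemma 5.1, applied to $I_1-Z_H$, the number of proposals is at most
$$k(n+1)+\sum_{r\in I_1-Z}\big(b_r(I_1-Z_H)-b_r(I_1-Z)\big).$$
Each term of the sum is at most $n$. Apply Lemma 5.2 to the first removal step with the set $Z_H$, and to the second with the set $Z_R$. All but $\Delta_0+\Delta_1$ residents of $I_2-Z$ satisfy
$$b_r(I_1-Z_H)\le b_r(I_0)\qquad\text{and}\qquad b_r(I_2)\le b_r(I_1-Z_R)\le b_r(I_1-Z).$$

Let $\Psi(I)=\sum_{r\in I}b_r(I)$, which lies in $[0,n(n+1)]$. Every resident of $I_2$ has $b_r(I_0)\ge b_r(I_2)$. Hence
$$\Gamma\le k(n+1)+n\big(\Delta_0+\Delta_1+|I_1\setminus I_2|\big)+\Psi(I_0)-\Psi(I_2).$$
The right side does not depend on $(Z,\nu)$.

The markets $I_0$ and $I_2$ are nearly identical in distribution. A resident belongs to $I_2$ with probability $q_2=(1-\varepsilon)(1-p)$. We have $q_0-q_2\le2p$ and $q_2(1-q_2)\ge3\varepsilon/8$. The KL divergence between the laws of $I_0$ and $I_2$ is therefore at most
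$$\frac{n(q_0-q_2)^2}{q_2(1-q_2)}\le\frac{11np^2}{\varepsilon}.$$
By Pinsker's inequality, their total variation distance is at most $3pn/\sigma$. Thus $\mathbb E[\Psi(I_0)-\Psi(I_2)]=O(pn^3/\sigma)$. Since $\mathbb E|I_1\setminus I_2|\le pn$, we conclude that
$$\mathbb E\Gamma=O\Big(\frac{nk\log n}{p}+\frac{pn^3}{\sigma}\Big)=O\big(n^2\log n\sqrt{k/\sigma}\big).\qquad∎$$

**Theorem 5.4.** *For every prediction $Q$, there is a randomized zero-error protocol that finds a stable matching of the present agents. Suppose the preferences are drawn from any $D$, with $\eta=\mathrm{KL}(D\|Q)$, and each agent is absent independently with probability $\varepsilon\in(0,1/2]$. The expected cost is*
$$\tilde O\Big(n^2\min\Big\{1,\ \frac{(1+\eta/n)^{1/4}}{(\varepsilon n)^{1/8}}\Big\}\Big).$$

*Proof.* The coordinator first learns who is absent, with $2n$ questions. It treats the absent agents as having empty lists, and changes $Q$ accordingly. The parties remain independent under the new prediction, and the KL divergence does not increase.

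Fix $k$. Use Theorem 4.6 to find a $k$-near-stable solution $(Z,\nu)$ of the present market $I_1$. Add $Z_R$ and resume resident-proposing DA, which gives a stable matching of $I_1-Z_H$. Then add $Z_H$ and resume hospital-proposing DA, which gives a stable matching of $I_1$.

Suppose $\sigma\ge4(1+\eta/n)$ and $k\le\sigma$. Lemma 5.3 bounds the first repair step. With the two sides exchanged, it also bounds the second. The expected cost is
$$\tilde O\Big(n^2\sqrt{(1+\eta/n)/k}+n^2\sqrt{k/\sigma}\Big).$$
Some power of two $k\le\sigma$ is within a factor of two of $\sqrt{(1+\eta/n)\sigma}$, and this choice gives the stated bound. If instead $\sigma<4(1+\eta/n)$, asking for all lists meets the bound.

As before, we run the protocols for all powers of two $k\le n$ in turn, together with the one that asks for all lists. No knowledge of $\eta$ or $\varepsilon$ is needed. ∎

## 6 Lower Bound

We show that the dependence on the prediction error in Theorem 4.6 is optimal when $k$ is a small constant fraction of $n$. The bound holds in the two-party model, and therefore also in the agent model.

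**Theorem 6.1.** *For every $n\ge16$ and $\eta\ge0$, there are distributions $D$ and $Q$ such that $\mathrm{KL}(D\|Q)\le\eta$ and all agents are independent under $Q$, with the following property. Even if $D$ is known, every zero-error protocol for either of the following tasks has expected cost $\Omega(\min\{n\sqrt{n+\eta},\,n^2\})$ under $D$:*

*(a) finding a $k$-near-stable solution, for $k\le n/10$;*

*(b) finding a stable matching when agents are absent with probability $\varepsilon\le1/2$.*

**Constructing the instance.** Let
$$q=\min\big\{1/2,\ \max\{2/\sqrt n,\ \sqrt\eta/n\}\big\},\qquad w=\frac1{nq^2}\le\frac14.$$
Independently for each edge, draw a pair $V_e=(u_e,v_e)$. It equals $(0,0)$ and $(1,1)$ with probability $w$ each, and $(0,1)$ and $(1,0)$ with probability $1/2-w$ each.

Let $\alpha_e$ and $\beta_e$ be $u_e$ and $v_e$ multiplied by independent Bernoulli$(q)$ bits. The resident accepts $e$ if $\alpha_e=1$, and the hospital accepts it if $\beta_e=1$. An acceptable partner's rank is its index. This defines $D$. Each edge is mutually acceptable independently with probability $wq^2=1/n$.

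**The prediction.** Under $Q$, all bits $\alpha_e$ and $\beta_e$ are independent Bernoulli$(q/2)$.

If $q=2/\sqrt n$, then $D=Q$. Otherwise $q\le\sqrt\eta/n$. Under $D$, the two bits of an edge have the same marginals as under $Q$, and their covariance is at most $(q/2)^2$ in absolute value. Their $\chi^2$ divergence from $Q$ is the square of their correlation, so it is at most $(q/2)^2/(1-q/2)^2\le q^2$. Hence $\mathrm{KL}(D\|Q)\le n^2q^2\le\eta$.

**Lemma 6.2.** *If a protocol always outputs a set $\mu$ of mutually acceptable edges, its expected cost under $D$ is at least $(qn/32)\,\mathbb E|\mu|$.*

*Proof.* By conditioning on its coins, we may assume that the protocol is deterministic. Its expected cost is at least the entropy of its transcript $\Pi$. Given $V=(V_e)_e$, the pairs $(\alpha_e,\beta_e)$ are independent. So the cost is at least $\sum_e\mathrm I(\Pi;\alpha_e,\beta_e\mid V)$, where $\mathrm I$ denotes mutual information.

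Fix $e$ and the values of $V$ on all other edges. Let $P_{ab}$ be the law of $\Pi$ when $(\alpha_e,\beta_e)=(a,b)$. The remaining inputs of the two sides are independent, so $P_{ab}(\pi)$ is a product of a function of $(a,\pi)$ and a function of $(b,\pi)$.

Let $\mathsf h$ be the Hellinger distance, given by $\mathsf h^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}$. The factorization implies $\mathsf h(P_{10},P_{01})=\mathsf h(P_{00},P_{11})$.

Given $V_e=(1,0)$, the transcript has law $\bar P=(1-q)P_{00}+qP_{10}$. Using $\mathrm{KL}\ge\mathsf h^2$ and the triangle inequality, its information about $\alpha_e$ is
$$(1-q)\,\mathrm{KL}(P_{00}\|\bar P)+q\,\mathrm{KL}(P_{10}\|\bar P)\ge\tfrac q2\,\mathsf h^2(P_{00},P_{10}).$$
The case $V_e=(0,1)$ is symmetric, and each case has probability at least $1/4$. So the contribution of $e$ is at least
$$\tfrac q8\big(\mathsf h^2(P_{00},P_{10})+\mathsf h^2(P_{00},P_{01})\big)\ge\tfrac q{16}\,\mathsf h^2(P_{10},P_{01})=\tfrac q{16}\,\mathsf h^2(P_{00},P_{11}).$$

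Let $\pi_e$ be the probability that $e\in\mu$ under $P_{11}$. Under $P_{00}$ this probability is zero. Therefore $\mathsf h^2(P_{00},P_{11})\ge1-\sqrt{1-\pi_e}\ge\pi_e/2$.

Averaging over the other values of $V$ gives $\mathbb E\pi_e=n\Pr[e\in\mu]$. Summing over $e$ proves the lemma. ∎

*Proof of Theorem 6.1.* Call a mutually acceptable edge *isolated* if it meets no other mutually acceptable edge. The expected number of isolated edges is $n(1-1/n)^{2n-2}\ge n\exp(-2)$. A stable matching contains every isolated edge whose two ends are in the market.

In task (a), each deletion destroys at most one isolated edge, so $\mathbb E|\mu|\ge(\exp(-2)-1/10)\,n$. In task (b), each isolated edge survives with probability at least $1/4$, so $\mathbb E|\mu|\ge n\exp(-2)/4$. Here the absences may be treated as part of the protocol's coins.

In both cases Lemma 6.2 gives expected cost $\Omega(qn^2)$, which is the stated bound. ∎

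## 7 Conclusion

A prediction of each agent's preference distribution can replace the promise that match ranks lie in short windows. Whatever the distributions are, adaptive tests find cutoffs that nearly clear the market. When a small constant fraction of the agents may be deleted, the communication needed is $\tilde\Theta(n\sqrt{n+\eta})$ for prediction error $\eta\le n^2$. With a good prediction and $n^{\Omega(1)}$ random absences, exact stability also has truly subquadratic cost.

Three questions remain open. Is exact stability subquadratic under every product distribution when nobody is absent? For a constant rate of absence and a correct prediction, where does the true exponent lie between $3/2$ and $15/8$? For which families of predictions can cutoff scaling be carried out in polynomial time?
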